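\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rlo}{\ell^{\U}}
\newcommand{\rLo}[1]{\mathcal{L}^{\U}_{#1}}

\title{Black-box Adversaries and Robust Learning without Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ashtiani, Pathak and Urner that a properly compressible class is robustly learnable from few samples whenever it admits a perfect, proper and query-efficient black-box adversary. We give a short proof that uses no compression. A single run of the adversary, in which every query receives the same label, produces a small set of points that decides the robust loss at an example for all hypotheses in the class at once. The textbook analysis of empirical risk minimization does the rest. The learner is proper, the compressibility assumption disappears, and the sample complexity improves from $\tilde O(d/\epsilon^2)$ to $\tilde O(d/\epsilon)$ for classes of VC-dimension $d$. The argument also extends to adversaries that are not proper.
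\end{abstract}

\section{Introduction}\label{s:intro}

We consider binary classification in the presence of \emph{adversarial perturbations}, where a predictor must label correctly both a test point and all of its admissible modifications. An attacker who has only \emph{black-box access} to the predictor must look for a harmful modification by querying labels. For some hypothesis classes a few queries always suffice, and for others no finite number does.

\citet{APU20} related the cost of this search to the cost of learning. Their main result (Theorem~28 in their paper) concerns a class of VC-dimension $d$ that has a proper sample compression scheme of size $O(d\log n)$ on samples of size $n$. Suppose that some adversary finds adversarial points whenever they exist, queries only admissible perturbations, and makes a linear number of queries. Then the class is robustly learnable in the realizable case from $O(t\log^2 t)$ samples, where $t=d/\epsilon^2$.

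Their proof adds the adversary's queries to the sample and compresses the enlarged sample. Each retained query is then encoded by an original sample point and some side information, and a decoder recovers it by simulating the adversary. A generalization bound for robust compression schemes completes the argument.

We show that these steps can be replaced by one observation. Run the adversary on a point $x$, and answer all of its queries with the label $y$. This is exactly what it sees when it attacks \emph{any} hypothesis that is robustly correct at $(x,y)$. Hence the points of this one run, together with $x$, test robust correctness for the whole class, however adaptive the adversary may be. Sauer's lemma then bounds the number of robust loss patterns, and empirical risk minimization succeeds for the same reason as in ordinary PAC learning.

\subsection{Related work}\label{ss:related}

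\citet{MHS19} proved that every VC-class is robustly learnable, and that proper learning can fail even in VC-dimension $1$. When all perturbation sets have at most $k$ points, robust empirical risk minimization does succeed, at the price of a factor $\log k$ \citep{AKM22}. The underlying argument applies Sauer's lemma to the union of the perturbation sets, and it has also been used for learning with tolerance \citep{BHKYC23,APU25}. Our counting step is this known argument.

Two further ingredients come from \citet{APU20}. They introduced witness sets and obtained them from \emph{non-adaptive} adversaries (their Definition~22 and Observation~27). Their compression proof also uses the fact that a perfect adversary cannot distinguish two hypotheses that answer its queries alike. The latter is the familiar principle that a path in a decision tree is a certificate \citep[see][]{BdW02}. What we add is that, for a proper adversary, one path serves all hypotheses, which makes compression unnecessary.

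Recently, \citet{Montasser26} and \citet{HS26} obtained the optimal realizable rate $O((d+\log(1/\delta))/\epsilon)$ for all VC-classes, with no assumption on the adversary. Their results imply the sample bound above if improper learners are allowed. The argument of \citet{HS26} is the simplest earlier route to that bound that we know. It takes a majority vote of robust empirical risk minimizers over all subsamples, and bounds the leave-one-out error of the vote by two counting steps and Sauer's lemma. For high confidence it takes a second vote, over prefixes of the sample, and invokes a martingale argument of \citet{ACSZ23}. By using the adversary, we need no vote, no leave-one-out analysis and no separate step for high confidence. We also keep the learner proper, as it is in the proof of \citet{APU20}. By the lower bound of \citet{MHS19}, no theorem that covers all VC-classes and perturbation types can do so.

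\subsection{Outline and summary of contributions}

\noindent{\bf Setup.}
Section~\ref{s:setup} gives the definitions and the two classical facts that we use, Sauer's lemma and the double-sample bound. Appendix~\ref{app:double} proves the second, so that Sauer's lemma is the only result the main proof takes on trust.

\medskip\noindent{\bf A short proof of the main theorem.}
Section~\ref{s:main} derives witness sets from a single run of the adversary (Lem.~\ref{lem:witness}). The theorem of \citet{APU20} follows, with a better bound and without compressibility (Thm.~\ref{thm:main}).

\medskip\noindent{\bf The assumptions on the adversary.}
Section~\ref{s:assumptions} is not needed for the main proof. It extends the argument to non-proper adversaries (Thm.~\ref{thm:improper}), a case left open by \citet{APU20}. It also shows that proper learners cannot avoid a logarithmic dependence on the number of queries (Obs.~\ref{obs:lower}).

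\section{Setup and Definitions}\label{s:setup}

Let $X$ be a domain, let $Y=\{0,1\}$, and let $\Hc\subseteq Y^X$ be a hypothesis class of VC-dimension $d$. We assume $1\le d<\infty$, since there is nothing to prove otherwise. Logarithms are to base $2$. A \emph{perturbation type} is a map $\U:X\to 2^X$ with $x\in\U(x)$ for every $x$. The \emph{robust loss} $\rlo(h,x,y)$ is $0$ if $h\equiv y$ on $\U(x)$, and is $1$ otherwise. We write $\rLo{P}(h)$ for its expectation under a distribution $P$ on $X\times Y$, and $\rLo{S}(h)$ for its average over a sample $S$. We call $P$ \emph{robustly realizable} if $\inf_{h\in\Hc}\rLo{P}(h)=0$.

A learner maps each sample $S$ to a hypothesis $h_S$, and is \emph{proper} if always $h_S\in\Hc$. A \emph{robust empirical risk minimizer} (RERM) is a proper learner whose output minimizes $\rLo{S}$ over $\Hc$. As usual, we assume that losses are measurable, including the map $(S,x,y)\mapsto\rlo(h_S,x,y)$. This is automatic when $X$ is countable.

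\begin{definition}[Adversaries; \citealp{APU20}]\label{def:adversary}
A point $z\in\U(x)$ is \emph{adversarial} for $x$ under $h$ if $h(z)\ne h(x)$. An \emph{adversary} receives a finite set $T\subseteq X$, adaptively queries the labels of an unknown $h\in\Hc$, and returns a set of points. The following requirements refer to all $T$ and all $h\in\Hc$.
\begin{itemize}
\item The adversary is \emph{perfect} if every returned point is adversarial for some $x\in T$, and it returns an adversarial point for every $x\in T$ that has one.
\item It is \emph{proper} if it queries only points of $\bigcup_{x\in T}\U(x)$.
\item It has \emph{query complexity} $f$ if it makes at most $f(|T|)$ queries, and it is \emph{efficient} if $f$ is linear.
\end{itemize}
\end{definition}

These requirements hold for every run, so we may fix any random coins and treat the adversary as deterministic. We will only run it on singletons, and we write $q=f(1)$. On input $\{x\}$, a perfect adversary returns the empty set if and only if $h$ is constant on $\U(x)$.

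\subsection{Two facts from VC theory}

\begin{fact}[Sauer's lemma; \citealp{Sauer72,VC71}]\label{fact:sauer}
If $n\ge d$, then $\Hc$ has at most $(en/d)^d$ distinct restrictions to any set of at most $n$ points.
\end{fact}

Let $\Pi(n)$ be the maximum, over all sequences of $n$ labeled examples, of the number of loss vectors $(\rlo(h,x_i,y_i))_{i\le n}$ with $h\in\Hc$. The next fact is the standard bound for consistent learners \citep{VC71,BEHW89}, usually stated with an extra factor $2$. Its proof (Appendix~\ref{app:double}) uses only that the loss takes values in $\{0,1\}$.

\begin{fact}[Double-sample bound]\label{fact:double}
For every robustly realizable $P$, every RERM and every $\epsilon\in(0,1)$,
\[
\Prob_{S\sim P^m}\big[\rLo{P}(h_S)>\epsilon\big]\;\le\;\Pi(2m)\,2^{-\epsilon m}.
\]
\end{fact}

\section{Robust Learning from a Query-Bounded Adversary}\label{s:main}

In general $\Pi(n)$ can be $2^n$ even when $d=1$. We use the adversary to rule this out, through a labeled version of the witness sets of \citet{APU20}.

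\begin{definition}[Witness sets]
A set $w\subseteq X$ is a \emph{witness set} for $(x,y)$ if any two hypotheses in $\Hc$ that agree on $w$ have the same robust loss at $(x,y)$.
\end{definition}

\begin{lemma}\label{lem:witness}
If $(\Hc,\U)$ has a perfect and proper adversary $\A$ that makes at most $q$ queries on singletons, then every $(x,y)$ has a witness set of size at most $q+1$.
\end{lemma}

\begin{proof}
If all hypotheses in $\Hc$ have robust loss $1$ at $(x,y)$, take $w=\emptyset$. Otherwise, pick $g\in\Hc$ with $g\equiv y$ on $\U(x)$, and run $\A$ on $\{x\}$ against $g$. It returns the empty set. Let $w$ consist of $x$ and the queried points. By properness $w\subseteq\U(x)$, so every answer was $y$. We claim that, for all $h\in\Hc$,
\begin{equation}\label{eq:key}
h\equiv y\text{ on }\U(x)\quad\Longleftrightarrow\quad h\equiv y\text{ on }w .
\end{equation}
The forward implication holds because $w\subseteq\U(x)$. Conversely, if $h\equiv y$ on $w$, then the run of $\A$ against $h$ is the same as its run against $g$, and so returns the empty set. Since $\A$ is perfect, $h$ is constant on $\U(x)$, with value $h(x)=y$.
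\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $(\Hc,\U)$ has a perfect and proper adversary that makes at most $q$ queries on singletons. Let $P$ be robustly realizable, let $\epsilon,\delta\in(0,1)$, and let
\[
m\;\ge\;\frac{2}{\epsilon}\left(d\log\frac{8(q+1)}{\epsilon}+\log\frac1\delta\right).
\]
Then every RERM satisfies $\rLo{P}(h_S)\le\epsilon$ with probability at least $1-\delta$ over $S\sim P^m$.
\end{theorem}

\begin{proof}
Put $k=q+1$. By Lemma~\ref{lem:witness}, the loss vector of $h\in\Hc$ on $2m$ given examples is determined by the restriction of $h$ to the union of their witness sets, which has at most $2mk$ points. As $m\ge d$, Fact~\ref{fact:sauer} gives
\[
\Pi(2m)\;\le\;\Big(\frac{2emk}{d}\Big)^{d}\;\le\;\Big(\frac{8k}{\epsilon}\Big)^{d}\,2^{\epsilon m/2}.
\]
The second step is the inequality $eu\le 2^{u+1}$ at $u=\epsilon m/(2d)$.\footnote{For $u\ge0$, the bound $e^v\ge ev$ with $v=u\ln 2$ gives $2^u\ge eu\ln2\ge eu/2$.} By Fact~\ref{fact:double}, the failure probability is at most $(8k/\epsilon)^d\,2^{-\epsilon m/2}\le\delta$.
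\end{proof}

Theorem~\ref{thm:main} contains Theorem~28 of \citet{APU20}. Their bound $O(t\log^2t)$, with $t=d/\epsilon^2$, treats as constants both $\delta$ and the number $C$ for which the efficient adversary has $f(n)\le Cn$. Since $q\le C$, our bound under the same convention is
\[
O\Big(\frac d\epsilon\log\frac2\epsilon\Big)\;=\;O(t).
\]
Proper compressibility was not used. Neither was the linearity of $f$, since only $f(1)$ enters.

\begin{remark}[One call to ordinary ERM suffices]
The set $w$ in \eqref{eq:key} can be computed without knowing $g$, by simulating $\A$ on $\{x\}$ and answering $y$ to every query. Do this for each training example $(x,y)$, and give the resulting points the label $y$. Suppose that some member of $\Hc$ has zero robust loss on $S$, which holds almost surely in the realizable case. Then, by \eqref{eq:key}, the hypotheses in $\Hc$ that fit these at most $(q+1)m$ points are exactly the minimizers of $\rLo{S}$.
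\end{remark}

\begin{remark}[The agnostic case]
If the robust losses of $\Hc$ shatter $D\ge d$ examples, the same count gives $2^D\le(eDk/d)^d\le(4k)^d2^{D/2}$, where $k=q+1$. So the robust loss class has VC-dimension at most $2d\log(4k)$. A class of VC-dimension $D$ has uniform convergence from $O((D+\log(1/\delta))/\epsilon^2)$ samples \citep[Theorem~6.8]{SSBD14}. Thus RERM is also an agnostic robust learner, with sample complexity $O((d\log(q+2)+\log(1/\delta))/\epsilon^2)$.
\end{remark}

\section{Non-proper Adversaries and the Number of Queries}\label{s:assumptions}

\citet{APU20} ask whether adversaries that are not proper also lead to efficient robust learners. Such an adversary may see both labels while it attacks a robust hypothesis, so one run no longer suffices. We can instead collect all of its runs.

\begin{theorem}\label{thm:improper}
If the adversary in Theorem~\ref{thm:main} is perfect but not necessarily proper, then the same conclusion holds for
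\[
m\;\ge\;\frac{2}{\epsilon}\left(dq+d\log\frac{8}{\epsilon}+\log\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
On input $\{x\}$, the $j$th query is determined by the previous $j-1$ answers. So, over all $h\in\Hc$, at most $1+2+\dots+2^{q-1}=2^q-1$ points are ever queried. Let $w$ consist of these points and $x$. The restriction of $h$ to $w$ determines both $h(x)$ and the adversary's output, and $\rlo(h,x,y)=0$ exactly when $h(x)=y$ and this output is empty. Hence $w$ is a witness set, and the proof of Theorem~\ref{thm:main} applies with $k=2^q$.
\end{proof}

Improper learners need no dependence on $q$ at all \citep{Montasser26,HS26}. For proper learners, including that of \citet{APU20}, a logarithmic dependence is unavoidable, even under all the hypotheses of their theorem. The example below is a variant of the lower bound construction of \citet{MHS19}.

\begin{observation}\label{obs:lower}
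For every $n\ge1$ there is a pair $(\Hc,\U)$ such that $\Hc$ has VC-dimension $1$ and a proper compression scheme of size $1$, some perfect and proper adversary makes at most $4^n$ queries per point, and every proper robust learner needs more than $n/2$ samples in the realizable case for $\epsilon=\delta=1/6$.
\end{observation}

\begin{proof}
Let $B_1,\dots,B_N$ be the $n$-element subsets of $[2n]=\{1,\dots,2n\}$, and let $X=[2n]\cup\{z_1,\dots,z_N\}$. Set $\U(z_j)=\{z_j\}$ and $\U(i)=\{i\}\cup\{z_j: i\in B_j\}$. Let $\Hc=\{h_1,\dots,h_N\}$, where $h_j$ is the indicator of $\{z_j\}$. Then $\vc(\Hc)=1$, and the adversary can query all of $\U(x)$, which has at most $4^n$ points. To compress a sample labeled by a member of $\Hc$, keep its positive example if there is one; this identifies the hypothesis. Otherwise let $z_j$ be the first of $z_1,\dots,z_N$ missing from the sample, keep $(z_{j-1},0)$ (or nothing if $j=1$), and decode to $h_j$.

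Choose an $n$-element set $R\subseteq[2n]$ uniformly at random, and let $P$ be uniform on $R\times\{0\}$. Then $\rLo{P}(h_j)=|B_j\cap R|/n$, so $P$ is robustly realizable. Given a sample with $s\le n/2$ distinct points, each $i\in[2n]$ lies in $R$ with conditional probability at least $(n-s)/(2n-s)\ge1/3$. So any proper learner has expected robust loss at least $1/3$ on average over $R$, and hence for some fixed $R$. For that $R$, its loss exceeds $1/6$ with probability at least $1/5$.
\end{proof}

\section{Conclusion}

A perfect and proper adversary with $q$ queries per point reduces each perturbation set, as far as the class $\Hc$ and a given label are concerned, to at most $q+1$ points. This accounts for the connection between query complexity and robust learning found by \citet{APU20}, and it shows that empirical risk minimization already achieves their guarantee. We have used perfectness throughout. It would be interesting to know what proper learners can guarantee against query-bounded adversaries that sometimes miss an adversarial point.

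\appendix

\section{Proof of Fact~\ref{fact:double}}\label{app:double}

This is the classical symmetrization argument, written with an exponential moment. We claim no novelty for it; closely related computations appear in \citet{SZ20} and \citet{HS26}.

\begin{proof}
For every $h\in\Hc$ we have $\Prob[\rLo{S}(h_S)>0]\le\Prob[\rLo{S}(h)>0]\le m\,\rLo{P}(h)$. Taking the infimum over $h$ shows that $\rLo{S}(h_S)=0$ almost surely.

Draw $2m$ independent examples $(x_i^b,y_i^b)$ from $P$, for $i\le m$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^m$, train the learner on the examples indexed by $(1,\sigma_1),\dots,(m,\sigma_m)$, and let $E_\sigma$ be the set of indices $(i,b)$ at which its output has loss $1$. Almost surely, $(i,b)\in E_\sigma$ forces $\sigma_i=1-b$. So a given set $E$ equals $E_\sigma$ for at most $2^{m-|E|}$ vectors $\sigma$. At most $\Pi(2m)$ different sets occur, and therefore
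\[
\sum_{\sigma}2^{|E_\sigma|}\;\le\;2^m\,\Pi(2m).
\]
For fixed $\sigma$, the $m$ unused examples are independent of the training examples, so each of the $2^m$ terms on the left has expectation $\Ex_S\big[(1+\rLo{P}(h_S))^m\big]$. This expectation is thus at most $\Pi(2m)$. Markov's inequality and the bound $1+\epsilon\ge2^\epsilon$ for $\epsilon\in(0,1)$ give
\[
\Prob\big[\rLo{P}(h_S)>\epsilon\big]\;\le\;\Pi(2m)\,(1+\epsilon)^{-m}\;\le\;\Pi(2m)\,2^{-\epsilon m}.\qedhere
\]
\end{proof}

\end{document}
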